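# On the Spiking Effect in Bounded Isotonic Regression Tuned by Stein's Unbiased Risk Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isotonic least squares estimator is inconsistent at the ends of the design interval. Chen, Lin and Sen counter this spiking effect by bounding the range of the fit, and they choose the bound by Stein's unbiased risk estimate (SURE). We ask whether the tuned estimator is free of the spike. In distribution it is: if the regression function has nonzero slopes at the ends, the error there has a limit law at rate $n^{-1/3}$. In mean square it is far from free. The limit law has no mean, and the mean squared error at an endpoint has exact order
$$n^{-\frac23(1-\sqrt{2/e})}(\log n)^{-3/2},$$
where the exponent of $n$ is about $-0.095$. We find the corresponding orders for every moment, every power-law behavior of the function at the ends, and every factor greater than one in front of the divergence. No such factor restores the order $n^{-2/3}$. A logarithmic penalty does restore it, without knowledge of the power.

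## 1 Introduction

Suppose that we observe
$$y_i=f(i/n)+\epsilon_i,\qquad i=1,\dots,n,$$
where $f:[0,1]\to\mathbb R$ is nondecreasing and the errors are i.i.d. $N(0,\sigma^2)$ with $\sigma$ known. The isotonic least squares estimator (LSE) $\hat\theta$ is the projection of $\mathbf y$ onto $\mathcal M=\{\theta_1\le\dots\le\theta_n\}$. Since $\hat\theta_n\ge y_n$, it does not estimate $f(1)$ consistently. This is the *spiking effect*.

Motivated by this effect, Chen, Lin and Sen (2020) study the *bounded isotonic LSE* $\hat\theta_\gamma$, the projection of $\mathbf y$ onto $\mathcal M\cap\{\theta_n-\theta_1\le\gamma\}$. They compute its divergence $D_\gamma$ and select
$$\hat\gamma\in\arg\min_{\gamma\ge0}\ \|\mathbf y-\hat\theta_\gamma\|^2+\kappa\sigma^2D_\gamma \tag{1}$$
with $\kappa=2$, which amounts to minimizing SURE. Their simulations measure the total squared error. In this paper we study the error at the place where the spike occurs, that is, the error of $\hat f(1):=\hat\theta_{\hat\gamma,n}$.

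We assume that, for some $\alpha,a_+,a_->0$,
$$f(1)-f(1-x)\sim a_+x^\alpha,\qquad f(x)-f(0)\sim a_-x^\alpha\qquad(x\downarrow0), \tag{2}$$
and we put $r=n^{\alpha/(2\alpha+1)}$. A statistician who knew $\alpha$ could average the last $\lceil r^2\rceil$ observations and obtain mean squared error $O(r^{-2})$.

**Example 1** (Nonzero slopes). If $f'(0),f'(1)\in(0,\infty)$, then $\alpha=1$ and $r=n^{1/3}$.

**Example 2** (Flat or steep ends). The Beta$(\alpha,\alpha)$ distribution function satisfies (2). Its ends are flat for $\alpha>1$ and infinitely steep for $\alpha<1$.

Our contributions are the following.

1. For every $\kappa>1$, the error $r(\hat f(1)-f(1))$ converges in distribution. Thus SURE finds the right rate at the boundary without knowing $\alpha$.
2. We determine the tail and all moments of this error up to constants (Theorem 3.1). The tail has index $2(1-\sqrt{\kappa e^{1-\kappa}})$. This is $0.284\ldots$ for SURE, and it is less than $2$ for every $\kappa>1$.
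3. We replace the divergence in (1) by a logarithmic term. The resulting rule has mean squared error $O(r^{-2})$ under (2), whatever the value of $\alpha$ (Theorem 4.1).

We now relate these results to earlier work. Woodroofe and Sun (1993) removed the spike of the Grenander estimator by a penalty. Pal (2008) and Wu, Meyer and Opsomer (2015) did so in regression by penalizing the range, which gives the same family of fits as $\hat\theta_\gamma$. Kulikov and Lopuhaä (2006) and Babii and Kumar (2023) instead evaluate the unpenalized estimator slightly inside the boundary. In this literature the order of the tuning parameter is prescribed, although its constant may be estimated (Sun and Woodroofe, 1996). Results on SURE-tuned estimators, such as those of Tibshirani and Rosset (2019) and Bellec and Zhang (2021), concern the total loss. We know of no earlier result, even consistency, for (1) at an endpoint.

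Two classical ideas underlie the proofs. Shibata (1976) and Woodroofe (1982) analyzed AIC along a fixed nested sequence of models through a random walk with steps $\chi_1^2-2$. The faces of the concave majorant of a random walk form a Poisson process (Abramson and Pitman, 2011; see Groeneboom, 1983, for Brownian motion). In our problem the nested models depend on the data, the walk has a drift, and the two ends are coupled through $\gamma$. These effects must be controlled on events of polynomially small probability.

Section 2 recalls the known results that we use. Section 3 states the main theorem, and Section 4 gives the modified tuning rule. All proofs are in the supplement.

## 2 Existing Results on the Isotonic LSE

From now on $\sigma=1$, which is no loss of generality. The level sets of $\hat\theta$ are called *blocks*.

**Proposition 2.1** (Chen, Lin and Sen, 2020, Propositions 5.2 and 5.3). *For $0\le\gamma\le\hat\theta_n-\hat\theta_1$, the fit $\hat\theta_\gamma$ is obtained by clipping $\hat\theta$ to an interval $[l,l+\gamma]$ such that*
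$$\sum_i(l-\hat\theta_i)_+=\sum_i(\hat\theta_i-l-\gamma)_+=:\mu .$$
*Its divergence $D_\gamma$ is one plus the number of blocks with level in $(l,l+\gamma)$.*

Larger values of $\gamma$ leave the fit unchanged and do not reduce the divergence, so we ignore them. We index the fits by $\mu\in[0,\mu_{\max}]$, where $\mu_{\max}$ gives the constant fit $\bar y$. Let $\hat\mu$ correspond to $\hat\gamma$, and take the smallest $\mu$ in case of ties.

To treat the two ends alike, set
$$X_i^+=y_{n+1-i}-f(1),\qquad X_i^-=f(0)-y_i,\qquad S_k^\pm=X_1^\pm+\dots+X_k^\pm .$$
We drop the sign when a statement concerns one end. The blocks correspond to the *faces* of the least concave majorant of $S$. A face has a length $k$, a slope $s$ and a standardized slope $w=s\sqrt k$. Summing over faces, define
$$h(t)=\sum k(s-t)_+=\max_{j\ge0}(S_j-tj),\qquad V(t)=\sum k(s-t)_+^2=2\int_t^\infty h .$$
Let $U(\mu)=\max_{j\ge1}(S_j-\mu)/j$, so that $h(U(\mu))=\mu$. The fit with index $\mu$ has end values $f(1)+U_+(\mu)$ and $f(0)-U_-(\mu)$. We say that a face is *clipped* at $\mu$ if $s\ge U(\mu)$.

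The residual $\mathbf y-\hat\theta$ sums to zero on each block. Hence, almost surely and up to a term free of $\mu$, the criterion (1) equals
$$G(\mu)=g_+(U_+(\mu))+g_-(U_-(\mu)),\qquad g(t)=V(t)-\kappa\,\#\{s\ge t\}. \tag{3}$$

Let $\varphi$ be the standard normal density.

**Proposition 2.2** (Spitzer, 1956; Abramson and Pitman, 2011, Theorems 1 and 7). *Consider a standard Gaussian random walk.*

*(i) The probability that its majorant over $[0,k_1+\dots+k_j]$ has faces $(k_1,dw_1),\dots,(k_j,dw_j)$, listed by decreasing slope, is $\prod_i k_i^{-1}\varphi(w_i)\,dw_i$. Given the faces, the deviation of the path from each face is a cyclic shift of a Gaussian bridge.*

*(ii) If the walk is stopped at an independent time $n'$ with $\mathbb P(n'\ge j)=e^{-j/r^2}$, its faces form a Poisson process with intensity $e^{-k/r^2}k^{-1}\varphi(w)\,dw$.*

## 3 Main Result

Fix $\kappa>1$ and define
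$$\beta=2\Big(1-\sqrt{\kappa e^{1-\kappa}}\Big),\qquad \psi(x)=x^{-\beta}(1+\log x)^{-3/2},\qquad Z_n=r\big(\hat f(1)-f(1)\big).$$
For independent Brownian motions $\mathbb B_\pm$, let
$$\mathbb S_\pm(t)=\mathbb B_\pm(t)-\frac{a_\pm t^{\alpha+1}}{\alpha+1},\qquad \mathbb U_\pm(x)=\sup_{t>0}\frac{\mathbb S_\pm(t)-x}{t}\quad(x>0),$$
and let $\mathbb K_\pm(x)$ be the largest maximizer. Define $\mathbb G$, up to a constant, by
$$\mathbb G(x)-\mathbb G(x')=\sum_\pm\Big[\int_{x'}^x\frac{2u\,du}{\mathbb K_\pm(u)}-\kappa\,\#\{\text{jumps of }\mathbb K_\pm\text{ in }(x',x]\}\Big],\qquad 0<x'<x .$$

**Theorem 3.1.** *Assume (2). The following hold, with positive constants depending only on $f$, $\kappa$ and $p$.*

*(i) $\mathbb G$ has an almost surely unique minimizer $\hat x$, and $Z_n\to Z:=\mathbb U_+(\hat x)$ in distribution.*

*(ii) For all large $n$ and all $1\le x\le cr$,*
$$c\,\psi(x)\le\mathbb P(Z_n>x)\le\mathbb P(|Z_n|>x)\le C\psi(x).$$

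*(iii) As $n\to\infty$,*
$$\mathbb E|\hat f(1)-f(1)|^p\asymp\begin{cases}r^{-p},&0<p\le\beta,\\ r^{-\beta}(\log n)^{-3/2},&p>\beta.\end{cases}$$

Taking $\kappa=2$, $\alpha=1$ and $p=2$ gives the order in the abstract. By (i) and (ii), $\mathbb E|Z|^p$ is finite exactly when $p\le\beta$.

**Remark 3.1.** The case $x=cr$ of (ii) says that a spike of constant height survives with probability of order $\psi(r)$. This event alone accounts for the order of every moment beyond the $\beta$-th.

**Remark 3.2.** The exponent has a simple informal explanation. Each end has about $\log r$ blocks that overshoot the boundary value. Clipping one of them adds roughly a $\chi^2_1$ variable to the residual sum of squares and saves $\kappa$. The spike survives if a random walk with steps $\chi_1^2-\kappa$ stays positive for a Poisson number of steps with mean $2\log r$. Each step costs a factor $\min_\lambda\mathbb Ee^{\lambda(\chi_1^2-\kappa)}=\sqrt{\kappa e^{1-\kappa}}$, which gives $r^{-\beta}$. The logarithm comes from a ballot estimate.

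The main tool for the upper bounds is a comparison with a Poisson process that loses only a constant factor, even on rare events. Let $\Omega_0$ be the event on which

- $S_k^\pm\le-c_0n$ for all $k\ge n/4$,
- $\mu_{\max}\ge c_0n$, and
- $|\bar y-f(0)|+|\bar y-f(1)|\le C_0$.

For suitable $c_0$ and $C_0$, Gaussian tail bounds give $\mathbb P(\Omega_0^c)\le e^{-cn}$ for large $n$. Put $\Lambda=\sum_\pm(1-rU_\pm(r))_+$.

**Lemma 3.2.** *Let $\Phi_\pm$ be the set of faces of $S^\pm$ with $s>1/r$. Let $\Phi^0_\pm$ be independent Poisson processes with intensity $k^{-1}\varphi(w)\,dw$ on $\{w>\sqrt k/r\}$. For every $b>0$ there is $C_b$ such that, for all large $n$ and all measurable $F\ge0$,*
$$\mathbb E\big[F(\Phi_+,\Phi_-)\,e^{b\Lambda};\Omega_0\big]\le C_b\,\mathbb EF(\Phi_+^0,\Phi_-^0).$$

## 4 Application: The Choice of the Tuning Parameter

Raising $\kappa$ cannot repair the mean squared error, because $\beta<2$. Informally, the spike may consist of very few blocks, and then the divergence gives almost no reward for removing it. This suggests rewarding the amount of clipping directly. Let
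$$\tilde\mu\in\arg\min_{0<\mu\le\mu_{\max}}\ \mathrm{RSS}(\mu)-\tau\sigma^2\log\mu , \tag{4}$$
where $\mathrm{RSS}(\mu)$ is the residual sum of squares of the fit with index $\mu$. Let $\tilde f(1)$ be the last coordinate of the selected fit, and use the constant fit if $\mu_{\max}=0$.

**Theorem 4.1.** *Assume (2) and let $\tau>2$. Then $\mathbb E|\tilde f(1)-f(1)|^p=O(r^{-p})$ whenever*
$$0<p<p(\tau):=\tau/2+2-3(\tau/2)^{1/3}.$$
*In particular, any fixed $\tau>6\sqrt3$ gives mean squared error $O(n^{-2\alpha/(2\alpha+1)})$ for every $\alpha>0$.*

**Remark 4.1.** The constants depend on $f$. We do not claim uniform adaptation over Hölder balls, for which a logarithmic loss is to be expected (Lepski, 1990). By symmetry, both theorems have counterparts at the left end.

---

# Supplement

Section A collects facts about random walks. Section B shows that excessive clipping is unlikely, and Section C proves Lemma 3.2. Section D reduces the criterion to a random walk. Sections E and F prove the two theorems.

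## A Background on Random Walks

Throughout, $n$ is large and $c,C$ may change from line to line. Write $X_i=z_i-d_i$, where the $z_i$ are standard normal with partial sums $\zeta_k$. The sequence $d$ is nondecreasing, and (2) gives
$$c\Big(\frac{i-1}n\Big)^\alpha\le d_i\le C\Big(\frac{i+r^2}n\Big)^\alpha . \tag{5}$$
We often use the identity $(k/n)^\alpha=r^{-1}(k/r^2)^\alpha$. All fits are bounded by $\max|y_i|$, so $\Omega_0^c$ contributes $O(e^{-cn})$ to every moment.

For $a,\delta>0$, exponential martingales give
$$\mathbb P(\exists k\ge j:\zeta_k\ge\delta k)\le e^{-\delta^2j/2},\qquad \mathbb P(\exists k:\zeta_k\ge a+\delta k)\le e^{-2a\delta}. \tag{6}$$
By Spitzer (1956),
$$\mathbb P(\zeta_k\le\delta k\text{ for all }k)=\exp\Big\{-\sum_k k^{-1}\mathbb P(\zeta_k>\delta k)\Big\}\le C\delta.$$
Harris's inequality and the first bound in (6) then give
$$\mathbb P(\zeta_k\le\delta k\text{ for all }k\le\lceil r^2\rceil)\le C\delta\qquad(\delta\ge1/r). \tag{7}$$

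Next let $W$ be a random walk whose i.i.d. steps are centered, nonlattice, of finite variance and unbounded in both directions. We use three known results.

**(R1)** For either sign, $\mathbb P(W_i>\pm i^{1/3},\,1\le i\le\ell)\asymp\ell^{-1/2}$. This follows from the integral test for moving boundaries of Pemantle and Peres (1995). Their lower bound omits finitely many initial steps, which Harris's inequality restores.

**(R2)** Given either event in (R1), $W_\ell/\sqrt{\operatorname{Var}W_\ell}$ converges to the Rayleigh law (Denisov, Sakhanenko and Wachtel, 2018, Theorem 1).

**(R3)** Uniformly in $y$, $\sqrt\ell\,\mathbb P(W_\ell\in[y,y+1])$ differs by $o(1)$ from the $N(0,\operatorname{Var}W_1)$ density at $y/\sqrt\ell$ (Stone, 1965).

It follows that
$$\mathbb P(W_i\ge-a-i^{1/3},\ i\le\ell)\le Ca\,\ell^{-1/2}\qquad(a\ge1). \tag{8}$$
To see this, prepend $\lceil a^2\rceil$ steps that stay positive and end above $a$. By (R1) and (R2) they have probability at least $c/a$. The combined path stays above $-i^{1/3}$, so (R1) applies.

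## B Excessive Clipping

Put $\nu=2+1/\alpha$, and let $N(u)$ be the number of faces with $|s|\le u/r$.

**Lemma B.1.** *Consider any sequence $X_i=z_i-d_i$ of length between $n/2$ and $n$, with $d$ nondecreasing and satisfying (5). There is $c_1>0$ such that, for $1\le u\le4C_0r$:*

*(a) $\mathbb EN(u)^2\le Cu^\nu$ and $\mathbb Eh(-u/r)\le Cru^{\nu-1}$;*

*(b) $\mathbb P(h(-u/r)<c_1ru^{\nu-1})\le Ce^{-cu^2}$;*

*(c) $\mathbb P(|U(r)|>u/r)\le Ce^{-cu}$.*

*Proof.* (a) Let $K$ be the total length of the faces with $s\ge-u/r$, so that $S_K\ge-uK/r$. For $k\ge k_u:=Cr^2u^{1/\alpha}$ we have $\sum_{i\le k}d_i\ge2uk/r$. By (6),
$$\mathbb P(K\ge j)\le e^{-u^2j/(2r^2)}\qquad(j\ge k_u). \tag{9}$$
Hence $\mathbb EK+\mathbb E\max_{k\le K}\zeta_k^2\le Ck_u$. This bounds the mean of $h(-u/r)\le\zeta_K+uK/r$.

Clip the vector of fitted slopes to $[-u/r,u/r]$, add $u/r$, and call the result $F$. This vector is nonincreasing, lies in $[0,2u/r]$, and vanishes after coordinate $K$. Summation by parts gives
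$$\mathbb E\langle z,F\rangle^2+\mathbb E\|F\|^2\le C(u/r)^2k_u\le Cu^\nu .$$
The map $z\mapsto F$ is Lipschitz, and its Jacobian is almost everywhere a projection of rank $N(u)$. Stein's formula and its second-order version (Bellec and Zhang, 2021, Theorem 2.1) give
$$\mathbb EN(u)=\mathbb E\langle z,F\rangle,\qquad \mathbb E(\langle z,F\rangle-N(u))^2=\mathbb E\|F\|^2+\mathbb EN(u).$$
The bound on $\mathbb EN(u)^2$ follows.

(b) We may assume that $u$ is large. For a small constant $\varepsilon$, the index $k=\lceil\varepsilon r^2u^{1/\alpha}\rceil$ is at most $n/2$ and has $d_k\le u/(2r)$. Thus $h(-u/r)\ge\zeta_k+uk/(2r)$, and a Gaussian tail bound applies.

(c) If $U(r)>u/r$, then $\zeta_k>r+uk/r$ for some $k$, and we use (6). If $U(r)<-u/r$, then $h(-u/r)<r$, and we use (b). ∎

Let $u_*\le2C_0r$ be a power of two and let $\eta=c_1/(2\kappa4^\nu)$. Call an end *$u_*$-regular* if
$$h(-u/r)\ge\tfrac12c_1ru^{\nu-1}\quad\text{and}\quad N(u)\le\eta u^\nu$$
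for all powers of two $u\in[u_*,4C_0r]$. By Lemma B.1 this fails with probability at most $Cu_*^{-\nu}$. At a $u_*$-regular end,
$$g(t)-g(t')\ge c(r|t|)^\nu-Cu_*^\nu\qquad\text{if }|t'|\le u_*/r\text{ and }-C_0\le t\le t'. \tag{10}$$
Indeed, if $r|t|\le2u_*$, the left side is at least $-\kappa N(2u_*)$. Otherwise choose a power of two $u\ge u_*$ with $2u<r|t|\le4u$. The left side is then at least $2(u/r)h(-u/r)-\kappa N(4u)\ge c_1u^\nu/2$.

Suppose that $\Omega_0$ holds, both ends are $u_*$-regular, and $|U_\pm(r)|\le u_*/r$. If $\hat\mu\le r$, then $Z_n\ge-u_*$. If $\hat\mu>r$, then $G(\hat\mu)\le G(r)$ and (10) give $|Z_n|\le Cu_*$. Also $Z_n\ge-C_0r$ on $\Omega_0$. Therefore
$$\mathbb P(Z_n<-x,\ \Omega_0)\le Cx^{-\nu}\,1\{x\le C_0r\}\qquad(x\ge1). \tag{11}$$

## C Proof of Lemma 3.2

Put $\ell=\lceil r^2\rceil$. Fix one end and a possible value of $\Phi$, of total length $k$. On $\Omega_0$ we have $k<n/4$. This value of $\Phi$ requires two independent events:

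1. The majorant of $(S_j)_{j\le k}$ has exactly the given faces.
2. $S_{k+j}-S_k\le j/r$ for $1\le j\le\ell$.

On the first event $S_k=\max_{j\le k}S_j$. With $d_0=0$, it follows that
$$\sum_{i\le k}d_iX_i=\sum_{i\le k}(d_i-d_{i-1})(S_k-S_{i-1})\ge0 . \tag{12}$$
The likelihood ratio against the case $d=0$ is $\exp(-\sum d_iX_i-\frac12\sum d_i^2)$, so it is at most $\exp(-\frac12\sum_{i\le k}d_i^2)$. By Proposition 2.2(i), the driftless probability is the Poisson probability of the same configuration times
$$\exp\Big\{\sum_j j^{-1}\mathbb P(\zeta_j>j/r)\Big\}\le Cr.$$

For the second event, let $\zeta'_j=\zeta_{k+j}-\zeta_k$ and $\delta=1/r+d_{k+\ell}$. The event implies $\zeta'_j\le\delta j$ for $j\le\ell$. Since $S_k\ge0$ and $U(r)\ge(S_{k+\ell}-r)/(k+\ell)$,
$$(1-rU(r))_+\le2+r\delta+(-\zeta'_\ell)_+/r .$$
Weighting by $e^{-b\zeta'_\ell/r}$ shifts the mean of each step by $-b/r$, at the cost of a bounded factor. So (7) gives
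$$\mathbb E\big[e^{b(-\zeta'_\ell)_+/r};\ \zeta'_j\le\delta j\text{ for }j\le\ell\big]\le C_b\,\delta .$$

These bounds involve disjoint observations at the two ends. Each end therefore contributes at most
$$C_b\,r\delta\,\exp\Big(br\delta-\tfrac12\sum_{i\le k}d_i^2\Big)$$
to the weighted density relative to the Poisson law. By (5), $r\delta\le C(1+(k/r^2)^\alpha)$ and $\sum_{i\le k}d_i^2\ge c(k/r^2)^{2\alpha+1}-C$. The contribution is thus bounded uniformly in $k$. ∎

## D Reduction to a Random Walk

### D.1 The walk and the error terms

Let $\Pi$ consist of two independent Poisson processes, one for each end, of points $(v,w)\in(0,\infty)^2$ with intensity $2\varphi(w)\,dv\,dw$. Give each point the length
$$k=\min\{j:1+\tfrac12+\dots+\tfrac1j\ge2v\}$$
and the slope $s=w/\sqrt k$. Then $(k,w)$ has intensity $k^{-1}\varphi(w)\,dw$, and $e^{v-1/2}\le\sqrt k\le e^v$. The sums defining $h$, $V$ and $g$ make sense at positive levels for any subset of $\Pi$. We define $U=h^{-1}$ and $G$ accordingly.

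Let $T=\lfloor\log r\rfloor$. Fix $m\in\{0,\dots,T\}$, and put $L=T-m$ and $\mu_i=e^{m+i}$. *Cell* $i\in\mathbb Z$ consists of the points of both ends with $m+i-1<v\le m+i$. Define
$$W_i=\sum_{\text{cells }1,\dots,i}(w^2-\kappa).$$

For $0\le i\le L$ write $\rho=e^v/\mu_i$. Call a point *short* at $i$ if $\rho\le1$, and *long* otherwise. Let $\Gamma_i$ be the least $j\ge1$ such that each end has a point with $w\ge3$ in cells $i+1,\dots,i+j$. Put
$$B_i=16\Big(1+\sum_\Pi(1+w)^3\min(\rho,\rho^{-1})^{1/2}\Big)^2,\qquad A_i=\sum_{\text{short}}\min(w^2,2B_i\rho w),$$
$$E_i=\#\{\text{short}:w\le B_i\rho\}+\#\{\text{long}:w\le4/\rho\}+2\max_j\#\{j\le\log(w/\rho)<j+3\},$$
where the maximum is over the integers $-\Gamma_i-2\le j\le\log B_i$.

**Lemma D.1.** *Compute $h,U,V$ from any subset of $\Pi$ that contains all cells up to $i+\Gamma_i$. Then:*

*(a) $h_\pm(B_i/\mu_i)\le\mu_{i-1}$ and $U_\pm(\mu_i)\ge e^{-\Gamma_i}/\mu_i$;*

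*(b) $\sum_\pm V_\pm(B_i/\mu_i)\ge\sum_{\rm short}w^2-A_i$;*

*(c) $\sum_\pm V_\pm(t_\pm)\le\sum_{\rm short}w^2+2e$ whenever $t_\pm>0$ and $h_\pm(t_\pm)\le\mu_i$;*

*(d) the short points with $s\le B_i/\mu_i$ and the long points clipped at $\mu_i$ together number at most $E_i$.*

*Proof.* (a) Let $\rho'=\sqrt k/\mu_i\in[e^{-1/2}\rho,\rho]$. Since $(w-x)_+\le\min(w^{3/2}x^{-1/2},w^{5/2}x^{-3/2})$,
$$\frac{h(B_i/\mu_i)}{\mu_i}=\sum\rho'(w-B_i\rho')_+\le B_i^{-1/2}\sum(1+w)^3\min(\rho',1/\rho')^{1/2}\le\frac{e^{1/4}}4<\frac1e .$$
A long point with $w\ge3$ gives $U(\mu_i)\ge s-\mu_i/k\ge k^{-1/2}$, which proves the second claim.

(b) Use $w^2-(w-x)_+^2\le\min(w^2,2wx)$.

(c) A short point contributes at most $w^2$. Long points have $k\ge\mu_i^2/e$, so at each end they contribute at most $e\,h(t)^2/\mu_i^2\le e$.

(d) The short points in question have $w\le B_i\rho$. Write $U=U(\mu_i)$. A long point with $s\ge2U$ has $ks\le2\mu_i$, hence $w\le4/\rho$. A point with $U\le s<2U$ has $j\le\log(w/\rho)<j+3$ for $j=\lfloor\log(U\mu_i)-\frac12\rfloor$. By (a), this $j$ is in the permitted range. ∎

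### D.2 Change of measure

Let $\lambda=(\kappa-1)/(2\kappa)$. Let $\mathbb Q$ be the law of $\Pi$ when the intensity in cells $1,\dots,L$ is multiplied by $e^{\lambda(w^2-\kappa)}$. Since $\mathbb Ee^{\lambda(\chi_1^2-\kappa)}=1-\beta/2$,
$$\frac{d\mathbb P}{d\mathbb Q}=e^{-\beta L-\lambda W_L}. \tag{13}$$
Under $\mathbb Q$, the marks $w^2$ in these cells have law $\kappa\chi_1^2$. Thus $W$ and $-W$ satisfy the hypotheses of (R1)–(R3).

**Lemma D.2.** *Under $\mathbb P$ and $\mathbb Q$, uniformly in $m,L,i$, the variable $B_i$ has bounded moments of all orders and $E_i$ has bounded exponential moments of all orders. Moreover, $e^{\lambda'A_0}$ has bounded mean for each $\lambda'<1/2$. This remains true if $4B_i$ replaces $B_i$ in $A_i$ and $E_i$. It also remains true if the intensity factor is $e^{\lambda w^2}$ for any $\lambda\in(0,1/2)$.*

*Proof.* The intensity is at most $Ce^{-cw^2}dv\,dw$, so the sum in $B_i$ has bounded cumulants of all orders.

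First replace $B_i$ by a constant $b\ge1$. The first count in $E_i$ is then Poisson with mean at most $C(1+\log b)$. The points in $A_0$ are not tilted, so
$$\log\mathbb Ee^{\lambda'A_0}\le C\int_0^1\min(1,b\rho)\,\frac{d\rho}\rho\le C(1+\log b).$$
Both quantities increase with $b$, and their exponential moments are polynomial in $b$. Now split according to $2^{j-1}<B_i\le2^j$ and apply Hölder's inequality with an exponent close to one on the exponential. The resulting series converges because $B_i$ has all moments.

The second count in $E_i$ is Poisson with bounded mean, and so is each count $Y_j$ in the maximum. For any $a>0$, Cauchy–Schwarz gives
$$\mathbb Ee^{a\max_jY_j}\le C_a\sum_{j\in\mathbb Z}\mathbb P(\Gamma_i+2+\log(4B_i)\ge|j|)^{1/2},$$
and likewise under the tilted laws. This is bounded because $\Gamma_i$ has a geometric tail. ∎

### D.3 Barrier estimates

Put $\langle i\rangle=\min(|i|,|L-i|)$ and $\xi_i=\sum_{\text{cell }i}(1+w+|\log w|)$. Both $\xi_i$ and $\Gamma_i$ have uniformly exponential tails. For a large constant $j_*$, let $J$ be the least integer $j\ge j_*$ such that $\max(j,\langle i\rangle)^{1/10}$ bounds $\xi_i$ for all $i$ and bounds $\Gamma_i$ for $0\le i\le L$.

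On $\{J\le j\}$, write $\omega=\max(j,\langle i\rangle)^{1/10}$. Then $\xi_{i'}\le\omega+|i-i'|^{1/10}$ for all $i'$. Summing over cells gives $B_i\le C\omega^6$ and $A_i\le C\omega^2(1+\log\omega)$. Each point counted in $E_i$ satisfies $|\log\rho|\le|\log w|+\log B_i+\Gamma_i+5$, so it lies within $C\omega$ cells of $i$. Hence $E_i\le C\omega^2$, and
$$A_i+E_i\le C\max(j,\langle i\rangle)^{3/10}\qquad\text{on }\{J\le j\}. \tag{14}$$

Let $\mathcal F_j$ be generated by the cells $i\le3j$ and $i>L-3j$. If $J=j>j_*$, then some $\xi_i$ or $\Gamma_i$ with $\langle i\rangle<j$ exceeds $(j-1)^{1/10}$. Call the latter event $\mathcal H_j$, and let $\mathcal H_{j_*}$ be the whole space. Then
$$\{J=j\}\subset\mathcal H_j\in\mathcal F_j,\qquad\mathbb Q(\mathcal H_j)\le Ce^{-cj^{1/10}}. \tag{15}$$

For $a,M\ge0$ and $y\in\mathbb R$, define
$$\mathcal C(a,y)=\big\{\min(W_i,\,W_{L-i}-W_L)\ge-a-i^{1/3}\text{ for }i\le L/3,\ \ W_L\in[y,y+1]\big\},$$
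$$\mathcal B(M)=\big\{\min(W_i,\,W_{L-i}-W_L)\ge i^{1/3}\text{ for }i\le L/2,\ \ W_L\in[M,M+1]\big\}.$$
The next proof splits the walk into thirds, as is customary for branching random walks (see Aïdékon and Shi, 2010).

**Lemma D.3.** *(a) For every $\mathcal F_j$-measurable $Y\ge0$,*
$$\mathbb E_{\mathbb Q}[Y;\mathcal C(a,y),J=j]\le C(a+j^2)^2(1+L)^{-3/2}\,\mathbb E_{\mathbb Q}[Y;\mathcal H_j].$$
*(b) There is $j_0$, not depending on $M$, such that $\mathbb P(\mathcal B(M),J\le j_0)\ge c\,e^{-\lambda M}\psi(e^L)$ for all $L\ge L_0(M)$.*

*Proof.* (a) The claim is trivial if $j\ge L/20$. Otherwise, on $\{J=j\}$ both $|W_{3j}|$ and $|W_L-W_{L-3j}|$ are at most $Cj^2$. The rest of the first third, and the rest of the reversed last third, must each stay above $-a-Cj^2-i^{1/3}$. These two events are independent of each other and of $\mathcal F_j$. By (8), each has probability at most $C(a+j^2)L^{-1/2}$. Given all other cells, the middle third puts $W_L$ in $[y,y+1]$ with probability at most $CL^{-1/2}$, by (R3).

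(b) Fix a large constant $b$. By (R1) and (R2), with $\mathbb Q$-probability at least $c_b/L$ both outer thirds respect their barriers and end in $[b\sqrt L,(b+1)\sqrt L]$. The increment of the middle third must then lie in a given unit interval within $2\sqrt L$ of zero. By (R3) this has probability at least $cL^{-1/2}$, with $c$ free of $b$.

The probability that the middle third does so and also drops $b\sqrt L/2$ below its starting point is at most $Cb^{-2}L^{-1/2}$. To see this, apply Kolmogorov's inequality to the half in which the drop occurs, reversing time for the second half, and apply (R3) to the other half. Thus $\mathbb Q(\mathcal B(M))\ge cL^{-3/2}$ for $L\ge L_0(M)$, with $c$ free of $M$.

Since $\mathcal B(M)\subset\mathcal C(0,M)$, part (a) and (15) show that $\{J>j_0\}$ removes at most half of this bound when $j_0$ is large. Now use (13). ∎

## E Proof of Theorem 3.1

### E.1 Upper bounds in (ii) and (iii)

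Give each face in $\Phi_\pm$ an independent position $v$, uniform among those compatible with its length. Add an independent copy of the points of $\Pi$ with $s\le1/r$. Call the result $\hat\Pi$, and compute $W,A,B,E$ from it. Lemma 3.2 then holds with $\hat\Pi$ and $\Pi$ in place of $\Phi$ and $\Phi^0$. The data and $\hat\Pi$ have the same functions $h$ and $V$ on $[1/r,\infty)$.

Let $I_0=[0,1]$, let $I_m=(e^{m-1},e^m]$ for $0<m<T$, and let $I_T=(e^{T-1},\infty)$. For $\mu\in I_m$,
$$U_\pm(\mu)\le B_0e^{-m},\qquad\text{so}\qquad rU_+(\mu)\le e^{L+1}B_0. \tag{16}$$
This follows from Lemma D.1(a) if $m>0$. If $m=0$, it holds because $B_0$ exceeds every slope.

Now let $m<T$, $\mu\in I_m$ and $0\le i\le L$, and work on $\Omega_0$. Replacing $U(\mu_i)$ by $\max(U(\mu_i),1/r)$ lowers $V$ by at most $2\mu_i(1/r-U(r))_+$. Apply Lemma D.1(c) at $i$ to these levels, and apply Lemma D.1(b) at $0$ together with (16). This gives
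$$\mathrm{RSS}(\mu_i)-\mathrm{RSS}(\mu)\le\sum_{\text{cells }1,\dots,i}w^2+A_0+2\Lambda+2e. \tag{17}$$

A point of cells $1,\dots,i$ with $s>B_i/\mu_i$ is a face of the data and is clipped at $\mu_i$. By Lemma D.1(d), all but $E_i$ of the points in these cells are of this kind, and at most $E_0$ of those are already clipped at $\mu\le\mu_0$. Hence
$$G(\mu_i)-G(\mu)\le W_i+A_0+\kappa(E_0+E_i)+2\Lambda+2e .$$
So if $\hat\mu\in I_m$ and $\Lambda\le\ell$ for an integer $\ell\ge1$, then $\hat\Pi$ belongs to
$$\mathcal E_\ell=\{W_i\ge-A_0-\kappa(E_0+E_i)-2\ell-2e\ \text{ for }0\le i\le L\}.$$

We estimate this event for the Poisson process $\Pi$. For $i\in\{0,L\}$, let $B_i^{(j)}\le B_i$ be computed from the cells of $\mathcal F_j$ only. Let $H_j$ be $A_0+\kappa(E_0+E_L)$ computed from these cells, with $4B_i^{(j)}$ and $\min(\Gamma_i,j)$ in place of $B_i$ and $\Gamma_i$. These variables are $\mathcal F_j$-measurable.

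If $j_*$ is large, then on $\{J=j\}$ the omitted cells add at most $1$ to the sums in $B_0$ and $B_L$. They also contain no point counted in $E_0$ or $E_L$. On this event, therefore, $B_i\le4B_i^{(j)}$ and $A_0+\kappa(E_0+E_L)\le H_j$.

Suppose that $\mathcal E_\ell$ holds, $J=j$, and $W_L\in[y,y+1]$ with $y\in\mathbb Z$. Then $y\ge-H_j-C\ell$. By (14), $\mathcal C(a,y)$ holds with $a=C(j+\ell+|y|)$. Fix $\lambda'\in(\lambda,1/2)$. By (13) and Lemma D.3(a),
$$\begin{aligned}\mathbb E[B_0^p;\mathcal E_\ell]&\le C\psi(e^L)\sum_j\mathbb E_{\mathbb Q}\Big[B_0^p\sum_{y\ge-H_j-C\ell}e^{-\lambda y}(j^2+\ell+|y|)^2;\ \mathcal H_j\Big]\\&\le C\psi(e^L)\,e^{C\ell}\sum_jj^4\,\mathbb E_{\mathbb Q}\big[B_0^pe^{\lambda'H_j};\mathcal H_j\big]\\&\le C\psi(e^L)\,e^{C\ell}.\end{aligned}$$
The last step uses Hölder's inequality, Lemma D.2 and (15).

Return to the data. Apply Lemma 3.2 with a large $b$ on each event $\{\ell-1\le\Lambda<\ell\}$ and sum over $\ell$. For every $p\ge0$ we obtain
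$$\mathbb E[B_0^p;\ \hat\mu\in I_m,\ \Omega_0]\le C_p\,\psi(e^{T-m}). \tag{18}$$
For $m=T$, this follows directly from Lemmas 3.2 and D.2.

Since $\beta<2$, (16) and (18) give
$$\mathbb P(Z_n>x,\Omega_0)\le C\sum_{L=0}^T\psi(e^L)\min\{1,(e^L/x)^3\}\le C\psi(x),$$
$$\mathbb E[(Z_n)_+^p;\Omega_0]\le C\sum_{L=0}^Te^{pL}\psi(e^L).$$
The last sum is $O(1)$ for $p\le\beta$ and $O(r^p\psi(r))$ for $p>\beta$. The negative part of $Z_n$ obeys the same bounds by (11), because $\nu>\beta$. ∎

### E.2 Lower bounds in (ii) and (iii)

We prescribe the faces in a window at each end and leave the remaining observations unconditioned. Until $M$ is chosen, no constant depends on it.

**The windows.** Let $n_\pm$ be independent geometric times as in Proposition 2.2(ii), independent of the data. The windows are $X_1^\pm,\dots,X_{n_\pm}^\pm$. Give their positive faces positions $v$ as above. Let $\mathcal W$ be the event that:

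1. All positive faces have $v\le T$. Completed by an independent copy of $\Pi\cap\{v>T\}$, they form a configuration in $\mathcal B(M)\cap\{J\le j_0\}$.
2. At each end, the negative faces have total length in $[r^2,2r^2]$ and satisfy $\sum k|s|\le Cr$. For every $u\ge1$, at most $Cu$ of them have $|s|\le u/r$.

On $\{J\le j_0\}$ we have $\xi_{L-\ell}\le\max(j_0,\ell)^{1/10}$ for $\ell\ge0$. A point in cell $L-\ell$ has $\sqrt k\le re^{-\ell}$ and $rs\ge e^{\ell-\xi_{L-\ell}}$. Summing over cells shows that on $\mathcal W$ each window satisfies
$$r^2\le n_\pm\le Cr^2,\qquad\sum k|s|\le Cr,\qquad N^{\rm win}(u)\le Cu\quad(u\ge1). \tag{19}$$

First suppose that $d=0$ in the windows. By Proposition 2.2(ii), the two conditions are then independent.

The second condition has probability at least $c$. Indeed, the total negative length divided by $r^2$ converges to a Gamma$(1/2)$ law. The mean of $\sum k|s|$ is $O(r)$, and the mean number of faces with $|s|\le u/r$ is $O(1+\log u)$. Markov's inequality, applied along powers of two, handles these two requirements.

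For the first condition, the absence of faces with $v>T$ has probability at least $c$. On $\{v\le T\}$, the density of the faces relative to $\Pi$ is at least $\exp(-\sum k/r^2)\ge c$. By Lemma D.3(b), $\mathcal W$ has driftless probability at least $ce^{-\lambda M}\psi(e^L)$.

Now restore the drift. Under a face of length $k$, the depth of the driftless path is at most the range of a Gaussian bridge, which has mean $O(\sqrt k)$. By (19), the conditional mean of $S_{n_\pm}-S_i$ given the faces is therefore at most $Cr$. Also $d_i\le C/r$ throughout the windows. The identity in (12) and Jensen's inequality show that the likelihood ratio has conditional mean at least $c$. Thus
$$\mathbb P(\mathcal W)\ge ce^{-\lambda M}\psi(e^L).$$

**The remaining observations.** Given the windows, Lemma B.1 applies to the middle observations read from either end. With conditional probability at least $1/2$, at both ends $h^{\rm mid}(0)\le Cr$ and
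$$h^{\rm mid}(-u/r)\ge c_1ru^{\nu-1},\qquad N^{\rm mid}(u)\le\eta u^\nu/2$$
for all powers of two $u\in[C,4C_0r]$. Intersect this event with $\mathcal W$ and $\Omega_0$. For the full data we then have
$$h(-u/r)\ge h^{\rm mid}(-u/r)-Cr,$$
$$N(u)\le N^{\rm win}(u)+N^{\rm mid}(u)+1+Cr^2\,1\{u\ge c_0r\}.$$
For the second bound, count the vertices that maximize $S_k-tk$ for some $|t|\le u/r$. Each also maximizes this function over the stretch containing it. On $\Omega_0$, it can lie in the opposite window only if $t\le-c_0$.

Since $\nu>2$, both ends are $u_*$-regular for a large constant $u_*$. Enlarging $u_*$ if necessary, we also have $S_k-tk\le Cr-u_*r<0$ for $t\ge u_*/r$ and $k$ beyond the window. So the full data and the window have the same faces above the level $u_*/r$.

**Location of the minimizer.** Choose a constant integer $\ell_1\ge j_0$ with $\exp(\ell_1-\ell_1^{1/10})>u_*$. Take $L>2\ell_1$ and put $i_1=L-\ell_1$. For $i\le i_1$ we have $i+\Gamma_i\le L$, so Lemma D.1 applies to the positive faces of the windows. Part (a) gives $u_*/r<U_\pm(\mu_{i_1})\le C/r$. Hence $G$ is determined by the windows on $[0,\mu_{i_1}]$, and (10) gives
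$$G(\mu)\ge G(\mu_{i_1})-C\qquad(\mu_{i_1}\le\mu\le\mu_{\max}). \tag{20}$$

For $1\le i\le i_1$ and $\mu\in[\mu_{i-1},\mu_i]$, Lemma D.1 and (14) give
$$\begin{aligned}G(\mu)-G(\mu_0)&\ge W_i-A_i-\kappa(E_0+E_i)-2e\\&\ge\langle i\rangle^{1/3}+M\,1\{i>L/2\}-C\max(j_0,\langle i\rangle)^{3/10}.\end{aligned}$$
The right side is positive for $i_0\le i\le L/2$, where $i_0$ is a constant. It is at least $M-C$ for $i>L/2$. Fix $M$ so large that, together with (20), this gives $G(\mu)>G(\mu_0)$ for all $\mu\ge\mu_{i_0}$.

Then $\hat\mu\le\mu_{i_0}$, and Lemma D.1(a) gives $Z_n\ge rU_+(\mu_{i_0})\ge ce^L$. Since $\mathbb P(\Omega_0^c)=o(\psi(r))$, we have shown that
$$\mathbb P(Z_n\ge ce^L)\ge c\,\psi(e^L)\qquad(C\le L\le T).$$
This is the lower bound in (ii). Taking $x=1$ and $x=cr$ there gives the two lower bounds in (iii). ∎

### E.3 Proof of (i)

**Convergence of the faces.** By (2) and Donsker's theorem, $r^{-1}S^\pm_{\lfloor r^2t\rfloor}$ converge jointly to $\mathbb S_\pm$, locally uniformly. We realize this convergence almost surely. By (9), $r^{-1}h(t/r)$ converges in probability, locally uniformly, to $\mathbb H(t)=\sup_{u\ge0}(\mathbb S(u)-tu)$. These functions are convex, so their second derivatives $\sum(k/r^2)\delta_{rs}$ converge vaguely.

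We must also exclude faces that vanish or merge in the limit. Fix $u$. Consider the event that, among the faces with $|s|\le u/r$, one has length at most $\varepsilon r^2$ or two have slopes within $\varepsilon/r$. For a driftless geometric window, Proposition 2.2(ii) bounds its probability by $C_u\sqrt\varepsilon$.

Condition the window length to lie in $[br^2,2br^2]$. The laws with and without drift are then contiguous, because $\sum d_i^2$ is bounded. By (9), for large $b$ the faces in question coincide with those of the full data with high probability. So the probability for the data tends to zero as $n\to\infty$ and then $\varepsilon\to0$.

It follows that the rescaled faces converge one by one on compact sets of slopes. The same holds for the rescaled *knots* $h(s)/r$, at which $G$ jumps, and for the differences of $G$ between knots.

**Absence of ties.** We claim that almost surely the knots of the two ends are distinct and $\mathbb G$ takes different values at different knots. By localization and the Cameron–Martin theorem, it suffices to consider driftless Brownian motions stopped at independent exponential times. Their faces form Poisson processes with absolutely continuous intensity (Pitman and Uribe Bravo, 2012).

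Consider a face with slope $s$ and knot $x=\mathbb H(s)$. Deleting it changes neither $\mathbb H$ on $[s,\infty)$ nor the increments of $\mathbb G$ on $(0,x)$. A tie with a knot $x'<x$ requires
$$\sum_\pm\int_{x'}^x\frac{2u\,du}{\mathbb K_\pm(u)}\in\kappa\mathbb Z .$$
The left side increases strictly in $x$, and $x$ decreases strictly in $s$. So a tie, or a common knot, confines $s$ to a countable set determined by the other faces. Mecke's formula shows that this has probability zero.

**Convergence of the minimizer.** By (18), $r/\hat\mu$ is tight. By (11) and Lemma B.1(a), so is $\hat\mu/r=h_+(Z_n/r)/r$. Both $G$ and $\mathbb G$ increase between knots, so only their values at knots matter. Passing to the limit on growing compact intervals shows that $\mathbb G$ attains its infimum almost surely. The minimizer $\hat x$ is unique by the preceding step, and $\hat\mu/r\to\hat x$. Finally, $rU_+(rx)\to\mathbb U_+(x)$ locally uniformly, so $Z_n\to\mathbb U_+(\hat x)$. ∎

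## F Proof of Theorem 4.1

Let $\tilde Z=rU_+(\tilde\mu)$ and work on $\Omega_0$. If $\tilde\mu\in I_m$ with $m<T$, comparison with $\mu_L=e^T$ in (4) gives $\mathrm{RSS}(\mu_L)-\mathrm{RSS}(\tilde\mu)\ge\tau L$. By (17),
$$\sum_{\text{cells }1,\dots,L}w^2+A_0+2\Lambda+2e\ge\tau L .$$
Apply the exponential Markov inequality with parameter $\lambda\in(0,1/2)$, and then Lemma 3.2. Tilt the intensity in cells $1,\dots,L$ by $e^{\lambda w^2}$ and use Lemma D.2. This gives
$$\mathbb E[B_0^p;\ \tilde\mu\in I_m,\ \Omega_0]\le C\exp\Big\{-L\Big[\tau\lambda-2\big((1-2\lambda)^{-1/2}-1\big)\Big]\Big\},$$
which also holds for $m=T$. When $1-2\lambda=(\tau/2)^{-2/3}$, the bracket equals $p(\tau)$. By (16),
$$\mathbb E[\tilde Z_+^p;\Omega_0]\le C\sum_{L\ge0}e^{(p-p(\tau))L}<\infty .$$

For the negative part, let $1\le u\le C_0r$. Suppose that $-4u\le\tilde Z<-2u$ and $U_+(r)\ge-u/r$. Then $\tilde\mu>r$, and comparison with $\mu=r$ in (4) gives
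$$\frac{2u}r\,h_+(-u/r)\le\mathrm{RSS}(\tilde\mu)-\mathrm{RSS}(r)\le\tau\log\frac{\tilde\mu}r\le\tau\log\frac{h_+(-4u/r)}r .$$
By Lemma B.1 and Markov's inequality, $\mathbb P(-4u\le\tilde Z<-2u,\ \Omega_0)\le Ce^{-cu}$. Since $\tilde Z\ge-C_0r$ on $\Omega_0$, summing over powers of two bounds every moment of the negative part. Finally, $p(\tau)>2$ exactly when $\tau>6\sqrt3$. ∎
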